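# Exact minimax estimation of completely monotone correlation for sparse Gaussian longitudinal data

Claude

*Autonomous unpublished manuscript*

## Abstract

The semiparametric covariance model studied by Fan and Wu (2008) leaves the variance function free but needs a correctly specified parametric correlation structure. We determine the cost of replacing that structure by an arbitrary mixture of AR(1) correlations. The data are Gaussian, and each subject has a bounded number of visits at independent random times. The mean and variance are unknown twice differentiable functions of time, and the correlation across the whole study period is bounded away from one. Error is measured by Stein's loss for the correlation matrices, capped at 1/4 per subject and summed over $n$ subjects.

We estimate the mean and variance from $o(n)$ further subjects and maximize the quasi-likelihood over all mixtures, with no penalty, sieve or order selection. With probability tending to one, uniformly over the model, the error is at most $\{1+o(1)\}(\log n)^2/(2\pi^2)$. No estimator has a smaller worst-case constant, even if the mean and variance are known. The same quantity bounds the likelihood ratio statistic, which yields confidence sets and tests of parametric structures. No lower bound is imposed on the gaps between visits or on the eigenvalues of the correlation matrices.

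**Keywords:** Correlation structure, exact minimax constant, mixture of AR(1) processes, nonparametric maximum likelihood.

**AMS Subject Classification:** 62G05, 62G20, 62C20.

## 1 Introduction

An analysis of longitudinal data usually begins with the choice of a within-subject correlation structure. The choice determines the weights in a regression and the prediction of individual trajectories. It is hard to check when visits are few and irregular, since no sample covariance matrix is available.

The progesterone study analyzed by Fan and Wu (2008) shows the usual procedure. Following Fan, Huang and Li (2007), they estimate the variance function by smoothing and fit a parametric correlation by quasi-maximum likelihood. They start from ARMA(1,1) and reduce it to AR(1) after a test. For more flexibility they propose convex combinations of AR(1) structures, which they call CARMA structures, with the order chosen by an information criterion. Their theory treats a fixed, correctly specified family. It leaves open how much is lost when no such family is known.

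We answer this question for the model

$$y(t)=\mu(t)+\sigma(t)\zeta(t),\qquad 0\le t\le 1, \tag{1}$$

where $\zeta$ is Gaussian with mean zero, variance one and correlation

$$\rho_G(u)=\int_{[0,\infty]}e^{-au}\,G(da) \tag{2}$$

at lag $u$. The functions $\mu,\sigma$ and the probability measure $G$ are all unknown. We assume that $\mu$ and $\sigma$ are twice differentiable, that $\sigma$ and $1-\rho_G(1)$ are bounded away from zero, and that each subject has a bounded number of visits drawn from a positive Lipschitz density.

In a regular model with $p$ parameters, the total Stein loss of maximum likelihood is asymptotically $\chi^2_p$. We show that, for Stein's loss capped at $1/4$ per subject, the whole class (2) costs as much as

$$D_n=\frac{(\log n)^2}{2\pi^2} \tag{3}$$

parameters. The unrestricted quasi-maximum likelihood estimator (QMLE) attains this value, and no estimator improves on it in the worst case. Thus the correlation need not be given a parametric form to be estimated at a nearly parametric rate, and selecting an order cannot lower the leading term of the worst-case error.

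Several nonparametric approaches are available. Hall, Fisher and Hoffmann (1994) and Li et al. (2007) smooth a stationary correlation function. Yao, Müller and Wang (2005) smooth the covariance surface, for which Yan and Yao (2026) give recent minimax results. In sparse designs with finite smoothness, such methods converge at polynomially slower rates than parametric ones. Fitting nonnegative mixtures of valid kernels goes back at least to Shapiro and Botha (1991). The closest estimators to ours are the sieve likelihood estimator of Wang and Ghosh (2023) for isotropic fields and the least squares estimator of Berg and Song (2023) for reversible Markov chains. Both papers establish consistency.

Our estimator is of the type introduced by Kiefer and Wolfowitz (1956), although we mix covariances rather than densities. For normal location mixtures, nearly parametric rates are known (Ghosal and van der Vaart, 2001; Saha and Guntuboyina, 2020), as is a logarithmic bound on the number of fitted components (Polyanskiy and Wu, 2020). Laplace transforms have entropy of order $|\log\epsilon|^3$ (Gao, Li and Wellner, 2010), and the standard likelihood argument (Wong and Shen, 1995) accordingly gives $(\log n)^3$ here. That argument is the first step of our proof. Exact constants are classical for linear estimators of analytic functions; see Golubev, Levit and Tsybakov (1996). We know of no earlier result in which unrestricted maximum likelihood over a mixing measure attains an exact minimax constant for a global loss.

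Two analytic ideas are borrowed. The study of Laplace inversion on a logarithmic scale is due to McWhirter and Pike (1978), and sinc interpolation with a Gaussian multiplier is treated by Schmeisser and Stenger (2007). We let the density of the interpolation nodes vary to match the information in the data at each lag.

Section 2 describes the model and the loss, and Section 3 defines the estimator. Section 4 states the results. Conditions and proofs are in the Appendix.

## 2 Mixtures of AR(1) correlation structures

In (2), $e^{-\infty\cdot u}$ means $1\{u=0\}$. Mass at $a=0$ is a random intercept, and mass at $a=\infty$ is measurement error. The class therefore contains the exchangeable structure with nonnegative correlation, and the AR(1), ARMA(1,1) and CARMA structures as parameterized by Fan and Wu (2008). By Bernstein's theorem it consists of all correlations that are completely monotone on $(0,\infty)$. Examples are $\exp(-u^\nu)$ for $0<\nu\le1$ and $(1+u)^{-\nu}$ for $\nu>0$. Negative and oscillating correlations are excluded. We write $\gamma_G=1-\rho_G$ for the variogram.

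Put $L=\log n$. There are $n+n_0$ subjects, where $n_0=\lceil n/\sqrt L\rceil$. Subject $i$ has responses $y_{ij}$ at times $t_{i1}<\dots<t_{iJ_i}$, with gaps $\delta_{ij}=t_{i,j+1}-t_{ij}$. For a probability measure $F$ on $[0,\infty]$, let $C_i(F)$ have entries $\rho_F(|t_{ij}-t_{ik}|)$.

Stein's loss for a positive definite estimate $\tilde C$ of a matrix $C$ is

$$S(\tilde C,C)=\operatorname{tr}(\tilde C^{-1}C-I)-\log\det(\tilde C^{-1}C).$$

It is twice the Kullback–Leibler divergence between the true and fitted normal laws. It measures relative error in every direction, including the contrasts of small variance that receive the largest weights in generalized least squares. Our loss is

$$\mathcal L_n=\sum_{i=1}^n\min\{S(\tilde C_i,C_i(G)),\,1/4\}, \tag{4}$$

written $\mathcal L_n(F)$ when $\tilde C_i=C_i(F)$.

## 3 Estimation of the covariance

### 3.1 Estimation of the mean and variance functions

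Choose one visit at random from each of the last $n_0$ subjects, and let $h=1/\lceil n^{3/10}\rceil$. At each grid point $kh\in[0,1]$, regress $y$ and $y^2$ linearly on time, using the chosen visits within distance $h$. Interpolate the fitted values at the grid points linearly to obtain $\hat m_1$ and $\hat m_2$. Set

$$\hat\mu=\hat m_1,\qquad \hat\sigma^2=\hat m_2-\hat m_1^2 .$$

If a regression is singular or $\hat\sigma^2$ is not everywhere positive, use $\hat\mu=0$ and $\hat\sigma=1$. For $i\le n$, let $z_i$ be the vector of standardized residuals $z_{ij}=\{y_{ij}-\hat\mu(t_{ij})\}/\hat\sigma(t_{ij})$.

### 3.2 Estimation of the correlation function

The QMLE $\hat G$ is any maximizer of

$$\ell(F)=-\frac12\sum_{i=1}^n\left\{\log\det C_i(F)+z_i^TC_i(F)^{-1}z_i\right\} \tag{5}$$

over all probability measures $F$ on $[0,\infty]$ other than the point mass at zero. This is the criterion of Fan and Wu (2008), with the parametric restriction removed.

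A maximizer exists almost surely. Indeed, $\ell$ is weakly continuous, and by Proposition 1 below it tends to $-\infty$ as $F$ approaches the excluded measure. By Carathéodory's theorem, $\hat G$ can be taken to have finitely many atoms.

## 4 Sampling properties

Let $\mathcal P$ be the set of laws satisfying Conditions (i)–(iii) of the Appendix with fixed constants. They require Gaussian errors, between $2$ and $J$ visits from a positive Lipschitz density, twice differentiable $\mu$ and $\sigma$, and positive lower bounds on $\sigma$ and $\gamma_G(1)$.

### 4.1 Estimator of the correlation function

**Theorem 1 (Upper bound)** *For every $\epsilon>0$,*

$$\inf_{P\in\mathcal P}P\left\{\mathcal L_n(\hat G)\le(1+\epsilon)D_n\right\}\to1 .$$

**Theorem 2 (Lower bound)** *Fix any design satisfying Condition (i), and let $\mu=0$ and $\sigma=1$ be known. For every $\epsilon>0$,*

$$\inf_{\tilde C_1,\dots,\tilde C_n}\ \sup_G\ P_G\left\{\mathcal L_n>(1-\epsilon)D_n\right\}\to1 .$$

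*The infimum is over all positive definite estimators based on the $n+n_0$ subjects. The supremum is over all $G$ satisfying Condition (iii).*

**Remark 1** The constant has a simple heuristic explanation. About $ne^{-x}$ subjects have two visits at a lag of order $e^{-x}$. The transform (2) damps an oscillation of frequency $\omega$ in $\log a$ by roughly $e^{-\pi|\omega|/2}$. At this lag the data therefore resolve $|\omega|\le(L-x)/\pi$, a band with $(L-x)/\pi^2$ degrees of freedom per unit of $x$. Integration over $[0,L]$ gives $D_n$.

The same number calibrates the likelihood ratio. Define

$$\mathcal C_n=\{F:\ 2\ell(\hat G)-2\ell(F)\le(1+\epsilon)D_n\}.$$

**Theorem 3 (Confidence set)** *There is an absolute constant $C_0$ such that, for every $\epsilon\in(0,1)$,*

$$\inf_{P\in\mathcal P}P\Big\{G\in\mathcal C_n\ \text{ and }\ \sup_{F\in\mathcal C_n}\mathcal L_n(F)\le C_0D_n\Big\}\to1 .$$

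A subfamily of (2), such as AR(1), can thus be tested by rejecting when it does not meet $\mathcal C_n$. The size tends to zero, and no regularity of the subfamily is needed. With probability tending to one, the test rejects whenever every member has loss above $C_0D_n$.

### 4.2 Spectrum of the correlation matrices and order of the mixture

Fan and Wu (2008) assume that the eigenvalues of $C_i$ are bounded away from zero. For AR(1) errors this fails when the visit times are independent draws from a density. A version of it holds automatically once the responses are differenced.

Define $\nabla v=(v_1,v_2-v_1,\dots,v_{J_i}-v_{J_i-1})^T$ and

$$\Omega_i(F)=\operatorname{diag}\{1,\gamma_F(\delta_{i1}),\dots,\gamma_F(\delta_{i,J_i-1})\}.$$

**Proposition 1** *For every $F$ and every set of $J_i\le J$ distinct times,*

$$J^{-2}\,\Omega_i(F)\preceq\nabla C_i(F)\nabla^T\preceq 2J\,\Omega_i(F).$$

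The next result bounds the number of components that are ever needed.

**Proposition 2** *Let $\epsilon>0$. With probability tending to one, uniformly over $\mathcal P$, some $F$ with at most $(1+\epsilon)D_n$ atoms has $\mathcal L_n(F)\le\epsilon$. This $F$ depends only on $G$ and the visit times.*

**Remark 2** By Theorem 1, at most $\{4+o(1)\}D_n$ subjects reach the cap in (4). The cap is used to control subjects whose closest visits are about $1/n$ apart, and we do not prove Theorem 1 without it. Theorem 2 holds a fortiori for the uncapped loss. Dense designs and non-Gaussian errors are not covered. Since (3) is a leading term on a logarithmic scale, it should not be read as a numerical approximation for small samples.

## Appendix

Fix $J\ge2$ and $M>1$. The conditions are as follows.

(i) Subjects are independent and identically distributed, with $2\le J_i\le J$. Given $J_i$, the times are the ordered values of $J_i$ independent draws from a density $f$ on $[0,1]$. This density is at least $1/M$ and has Lipschitz constant at most $M$.

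(ii) The functions $\mu,\sigma$ and their first two derivatives are bounded by $M$, and $\sigma\ge1/M$.

(iii) Given the times, the vector $\zeta_i$ of standardized errors is $N(0,C_i(G))$, and $\gamma_G(1)\ge1/M$.

Constants $c,C$ may depend on $J$, $M$ and a fixed small $\epsilon$, but the constant in $O(\epsilon)$ is absolute. "With high probability" means with probability tending to one uniformly over $\mathcal P$. Throughout, $n$ is large.

**Notation.** Write $\gamma=\gamma_G$. Every variogram is nonnegative, nondecreasing and concave, so

$$\gamma_F(u)\ge\min(1,u/v)\,\gamma_F(v),\qquad u,v>0. \tag{6}$$

In particular $\gamma(u)\ge u/M$ on $[0,1]$, and $\log(\gamma_F/\gamma)$ is 1-Lipschitz as a function of $\log u$.

With $\Omega_i=\Omega_i(G)$, put

$$N_i=\Omega_i^{-1/2}\nabla C_i(G)\nabla^T\Omega_i^{-1/2},\qquad U_i=N_i^{-1/2}\Omega_i^{-1/2}\nabla .$$

Then $U_iC_i(G)U_i^T=I$. By Proposition 1, the eigenvalues of $N_i$ lie in $[J^{-2},2J]$. Define

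$$\xi_i=U_iz_i,\qquad W_i=\xi_i\xi_i^T-I,\qquad A_i=U_iC_i(F)U_i^T-I,$$

$$B_i=I-(I+A_i)^{-1},\qquad T_i=A_i(2I+A_i)^{-1}.$$

We write $A_i(F)$ and so on when needed. The eigenvalues of $T_i$ lie in $(-1,1)$. By Proposition 1, those of $I+A_i$ lie between $c$ times the smallest and $C$ times the largest diagonal entry of $\Omega_i(F)\Omega_i^{-1}$.

A symbol without the index $i$ denotes the array over subjects. Arrays carry the inner product $\langle A,B\rangle=\sum_i\operatorname{tr}(A_i^TB_i)$ and its norm. A subscript on $\ell$, $\mathcal L$, a norm or an inner product restricts the sum to the indicated subjects. With $\psi(b)=-b-\log(1-b)$,

$$S(C_i(F),C_i(G))=\operatorname{tr}\psi(B_i),\qquad 2\{\ell_i(F)-\ell_i(G)\}=\langle B_i,W_i\rangle-\operatorname{tr}\psi(B_i). \tag{7}$$

Finally, set

$$\delta_i^*=\min_j\delta_{ij},\qquad \eta=L^{-10},\qquad \tau=L^{10J+25}/n,\qquad R_0=L^{10J+29}.$$

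**Lemma 1** *With high probability:*

*(a) $\delta_i^*\ge1/(nL)$ for all $i\le n$;*

*(b) $\#\{i\le n:\delta_i^*\le u\}\le L^2nu$ for all $u>0$;*

*(c) for every $u\in[\tau,1]$, at least $L^{24}$ of the gaps $\delta_{i1}$, $i\le n$, lie in $[ue^{-\eta},u]$.*

*Proof:* We have $P(\delta_i^*\le u)\le Cu$. This gives (a), and Markov's inequality at $O(L)$ dyadic values of $u$ gives (b).

The density of $\delta_{i1}$ at $v$ is at least $c(1-v)^{J-1}$. Hence each interval $[e^{-(k+1)\eta/2},e^{-k\eta/2}]$ inside $[\tau/2,1]$ has probability at least $c\tau\eta^J=cL^{25}/n$. There are $O(L/\eta)$ such intervals, and every interval in (c) contains one. Chernoff's bound gives (c). ∎

We work on this event from now on. Let $\mathcal F$ be generated by the data used in Section 3.1 and by the visit counts and gaps of the first $n$ subjects. The starting times $t_{i1}$ are left out of $\mathcal F$, because averaging over them removes most of the effect of $\hat\sigma$. The matrices $U_i,A_i,B_i,T_i$ are $\mathcal F$-measurable. Put $\bar W=E(W\mid\mathcal F)$.

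**Lemma 2** *With high probability $\|\bar W\|^2\le L$ and, conditionally on $\mathcal F$, the $\xi_i$ are independent with*

$$\xi_i=(I+H_i)\xi_i^0+\beta_i,\qquad \|H_i\|+\|\beta_i\|\le n^{-1/6}.$$

*Here $\xi_i^0$ is standard normal and independent of $(H_i,\beta_i)$.*

*Proof:* For a function $v$ let $\|v\|_h=\sup|v|+h\operatorname{Lip}(v)$. This norm is submultiplicative. Let $m_1=\mu$ and $m_2=\mu^2+\sigma^2$.

By Bernstein's inequality, with high probability every window in Section 3.1 contains between $cn_0h$ and $Cn_0h$ visits and has a well-conditioned rescaled design matrix. Condition on such visit times $t_l$. For $k=1,2$, the error $\hat m_k-m_k$ is a bias of norm $O(h^2)$ plus a noise term $\sum_l w_l(t)e_{kl}$. The $e_{kl}$ are independent over $l$, centered and subexponential. The weights satisfy $|w_l|\le C/(n_0h)$ and vanish for $|t-t_l|>2h$. Bernstein's inequality at the grid points shows that the noise has norm at most $n^{-1/3}$ with high probability.

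Write $z_{ij}=\{1+g(t_{ij})\}\zeta_{ij}+r(t_{ij})$, where $g=\sigma/\hat\sigma-1$ and $r=(\mu-\hat\mu)/\hat\sigma$. Let $g_0$ be the part of the Taylor expansion of $g$ that is linear in the two noise terms. Since $n^{-2/3}\le Ch^2$,

$$\|g\|_h+\|r\|_h\le Cn^{-1/3},\qquad \|g-g_0\|_h\le Ch^2 .$$

For any $q\in L^2$, the Cauchy–Schwarz inequality gives

$$E\Big(\int g_0q\Big)^2\le\frac{Ch}{(n_0h)^2}\sum_l\int_{|t-t_l|\le2h}q^2\le\frac{C}{n_0}\int q^2. \tag{8}$$

Let $H_i(v)=U_i\operatorname{diag}\{v(t_{ij})\}U_i^{-1}$. The identity

$$v_{j+1}\zeta_{j+1}-v_j\zeta_j=v_{j+1}(\zeta_{j+1}-\zeta_j)+(v_{j+1}-v_j)\zeta_j$$

shows that the entries of $H_i(v)$ are linear combinations of

$$v(t_{ij})\quad\text{and}\quad \{v(t_{i,j+1})-v(t_{ij})\}/\gamma(\delta_{ij})^{1/2}, \tag{9}$$

with bounded coefficients that depend only on the gaps. The same is true of the vector $U_i\{v(t_{ij})\}_j$. Each quantity in (9) is at most $C\|v\|_h h_i^{-1/2}$ in absolute value, where $h_i=\max(h,\delta_i^*)$. The stated representation follows with $\xi_i^0=U_i\zeta_i$, $H_i=H_i(g)$ and $\beta_i=U_i\{r(t_{ij})\}_j$. Moreover,

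$$\bar W_i=E\{H_i(g_0)+H_i(g_0)^T\mid\mathcal F\}+O(h^2h_i^{-1/2}+n^{-2/3}h_i^{-1}).$$

We have $Eh_i^{-1}\le CL$ and $Eh_i^{-2}\le C/h$. The squared remainders therefore sum to $O_P(nh^4L+n^{-1/3}/h)=o_P(1)$.

Given the gaps, $t_{i1}$ has a density $q$ on $[0,\varpi]$, where $\varpi=1-\sum_j\delta_{ij}$. It is proportional to a product of translates of $f$. Extended by zero, it has supremum and total variation at most $C/\varpi$. Thus $\int q^2\le C/\varpi$ and

$$\int\{q(t-\delta)-q(t)\}^2dt\le\frac C\varpi\min(1,\delta/\varpi)\le C\delta^{1/2}\varpi^{-3/2}.$$

By (8) and (9), the mean of $\|E\{H_i(g_0)\mid\mathcal F\}\|^2$ given the gaps is at most $Cn_0^{-1}\varpi^{-3/2}\sum_j\delta_{ij}^{-1/2}$. The gaps have joint density at most $C\varpi$, so this bound has expectation $O(1/n_0)$. Hence $\|\bar W\|^2=O_P(n/n_0)=O_P(\sqrt L)$. ∎

Let $K_i(a)=U_i\big(e^{-a|t_{ij}-t_{ik}|}\big)_{j,k}U_i^T$, so that $I+A(F)=\int K(a)\,F(da)$. Let $\mathcal G(R)$ be the set of $F$ with $\gamma_F\le R\gamma$ on $[1/(nL^3),1]$. Every $F$ belongs to $\mathcal G(n^2)$. Since $F[a,\infty]\le2\gamma_F(1/a)$, summation over unit intervals of $\log a$ gives

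$$\int_{[1,nL^3]}\frac{F(da)}{\gamma(1/a)}\le CRL,\qquad F\in\mathcal G(R). \tag{10}$$

**Lemma 3** *(a) Let $\mathcal J$ be a set of subjects, let $\max(L,|\mathcal J|)\le R\le n^2$, and fix $k\ge1$. The arrays $\{A_i(F)\}_{i\in\mathcal J}$ with $F\in\mathcal G(R)$ can be covered by $\exp(C_kL\log^2R)$ balls of radius $R^{-k}$.*

*(b) There is an $\mathcal F$-measurable linear space $V$ of symmetric arrays, with $\dim V\le\{1+O(\epsilon)\}D_n$, such that $\operatorname{dist}(A(F),V)\le n^{-\epsilon/2}$ for all $F\in\mathcal G(R_0)$.*

*Proof:* Let $\operatorname{Re}a\ge0$ and $p_j=1-e^{-a\delta_{ij}}$. Up to factors of modulus at most one, the entries of $\nabla(e^{-a|t_{ij}-t_{ik}|})\nabla^T$ are $1$ and $2p_j$ on the diagonal, $p_j$ in the first row and column, and $p_jp_k$ elsewhere. By (6), $|p_j|\le2\min\{1,\gamma(\delta_{ij})/\gamma(1/|a|)\}$. It follows that

$$\|K_i(a)\|\le C/\gamma(1/|a|). \tag{11}$$

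Also $\|K_i(\infty)\|\le\|U_i\|^2\le C/\gamma(\delta_i^*)\le CnL$.

Let $V_0$ be spanned by the identity array, $K(\infty)$, and the Taylor coefficients of $K$ at zero up to degree $\lceil L\rceil$. It has dimension $O(L)$. For real $a\le1$ and for $a\ge nL^3$, the distance from $K(a)$ to $V_0$ is smaller than any fixed power of $1/n$. The second case uses $a\delta_i^*\ge L^2$.

(a) For an integer $j\in[0,\log(nL^3)]$, the map $z\mapsto K(e^z)$ is analytic on $|z-j|\le3/2$. By (11), its restriction to $\mathcal J$ is bounded there by $CR/\gamma(e^{-j})$. Its Taylor polynomial of degree $C_k\log R$ has error at most $R^{-k-3}/\gamma(e^{-j})$ on $[j,j+1]$. By (10), all the arrays in question lie within $CR^{-k-1}$ of one space of dimension $C_kL\log R$. Their norms are at most $CR^2$, so the volume bound for covering numbers proves (a).

(b) For integers $k\in[0,\log(nL^3)]$, let $Z_k$ be the array with entries $K_i(\infty)1\{\delta_i^*>L^2e^{-k}\}$. Fix $x\in[0,\log(nL^3)]$, and put

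$$k=\lfloor x\rfloor,\qquad \Phi(z)=K(e^z)-Z_k,\qquad \kappa=(1-\epsilon)\pi/2 .$$

Let $z=x'+iw$ with $|w|\le\kappa$. Subjects with $\delta_i^*>L^2e^{-\min(x',k)}$ contribute at most $n^Ce^{-L^2\cos\kappa}$ to $\|\Phi(z)\|$. By Lemma 1(b), there are at most $L^4ne^{-\min(x',k)}$ other subjects. By (6) and (11), each has $\|\Phi_i(z)\|\le Ce^{|x'-x|}/\gamma(e^{-x})$. Hence

$$\|\Phi(z)\|\le CL^2(ne^{-x})^{1/2}e^{2|x'-x|}/\gamma(e^{-x}). \tag{12}$$

Let $\Psi$ be a real quadratic polynomial with

$$\Psi'(z)=\{(1+2\epsilon)L-z\}/(2\pi\kappa).$$

Then $\Psi(x'+iw)=\Psi(x')+iw\Psi'(x')+w^2/(4\pi\kappa)$. Choose $x_-$ and $x_+$ within distance one of $-\epsilon L$ and $(1+\epsilon)L$, with $\Psi(x_\pm)\in\mathbb Z+1/2$. In the rectangle $[x_-,x_+]\times[-\kappa,\kappa]$, the zeros $x_l$ of $\sin\pi\Psi$ are real and simple. Their number is

$$\Psi(x_+)-\Psi(x_-)=\{1+O(\epsilon)\}\frac{L^2}{4\pi\kappa}=\{1+O(\epsilon)\}D_n .$$

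Let $V$ be spanned by $V_0$, the $Z_k$ and the $K(e^{x_l})$.

If $x$ is not one of the $x_l$, the residue theorem on the rectangle gives

$$\frac{\sin\pi\Psi(x)}{2\pi i}\oint\frac{\Phi(z)\,e^{-(z-x)^2}}{(z-x)\sin\pi\Psi(z)}\,dz=\Phi(x)+\sum_lc_l\,\Phi(x_l)$$

for real numbers $c_l$. The right side differs from $K(e^x)$ by an element of $V$.

On the vertical sides, $\operatorname{Re}\Psi$ is within $1/8$ of a half-integer and $|x'-x|\ge\epsilon L/2$. Their contribution is smaller than any fixed power of $1/n$. On the horizontal sides,

$$|\sin\pi\Psi(z)|\ge\sinh\{\pi\kappa\Psi'(x')\}\ge c\,n^{\epsilon}(ne^{-x'})^{1/2}.$$

Combining this with (12) yields

$$\operatorname{dist}(K(a),V)\le CL^2n^{-\epsilon}/\gamma(1/a),\qquad 1\le a\le nL^3. \tag{13}$$

Integration against $F$, using (10), proves (b). ∎

Call a subject regular if $\delta_i^*\ge\tau$ and exceptional otherwise. Denote the two sets by $\mathcal R$ and $\mathcal E$. By Lemma 1(b), $|\mathcal E|\le R_0$. For a large constant $C_1$, let $\mathcal N$ be the set of $F$ such that

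$$\sup_{\tau\le u\le1}|\log\{\gamma_F(u)/\gamma(u)\}|\le2\eta\qquad\text{and}\qquad\|A(F)\|_{\mathcal R}^2\le C_1L^3. \tag{14}$$

If $F\in\mathcal N$, then $F_s=(1-s)F+sG\in\mathcal N$ for $0\le s\le1$. By (6), also $R_0^{-1}\le\gamma_F/\gamma\le R_0$ on $[1/(nL^3),1]$.

**Lemma 4** *The first condition in (14) implies $\max_{i\in\mathcal R}\|A_i(F)\|\le CL^{-5}$. With high probability, every $F$ with $\ell(F)\ge\ell(G)-L^2$ belongs to $\mathcal N$.*

*Proof:* Let $e=\gamma_F-\gamma$. On $[\tau,1]$ we have $|e|\le3\eta\gamma$. The inequality $x^2e^{-x}\le2(1-e^{-x})$ gives $|e''(u)|\le C\gamma(u)/u^2$ there. A Taylor expansion with step $\pm\sqrt\eta\,u$ then gives $|e'(u)|\le C\sqrt\eta\,\gamma(u)/u$. Consequently, for $\delta\ge\tau$ and $w\in\{0\}\cup[\tau,1-\delta]$,

$$|e(w+\delta)-e(w)|\le C\sqrt\eta\,\gamma(\delta).$$

For $w\le\delta$ this follows from the bound on $e$. For $w>\delta$ it follows from the bound on $e'$, because $\gamma(u)/u$ is nonincreasing.

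Each entry of $\nabla\{C_i(F)-C_i(G)\}\nabla^T$ in the row or column of the gap $\delta_{ij}$ is a sum of at most two such increments with $\delta=\delta_{ij}$. The corner entry is zero. Normalizing by $\Omega_i^{-1/2}$ proves the first assertion.

With high probability, $\max_i\|\xi_i\|^2\le L^2$. Also with high probability $\sum_i(z_{i2}-z_{i1})^2\ge1$, by Lemma 1(c) with $u=1$ and Lemma 2. If $\gamma_F(1)<n^{-2}$, Proposition 1 and (6) give

$$-2\ell(F)\ge nJ\log\frac{\gamma_F(1)}{nL}-Cn+\frac1{2J\gamma_F(1)}\ge cn^2 .$$

Since $-2\ell(G)\le nL^2$, such $F$ can be excluded.

Now fix $F$. If $\xi_i\sim N(\beta,I+Q)$ with $Q$ small, Gaussian integration gives

$$Ee^{\{\ell_i(F)-\ell_i(G)\}/2}=\det(I-T_i^2)^{1/4}\det(I-QT_i)^{-1/2}\exp\{\tfrac12\beta^TT_i(I-QT_i)^{-1}\beta\}. \tag{15}$$

Under the bounds of Lemma 2, the product of the last two factors is $1+\frac12\langle T_i,Q+\beta\beta^T\rangle+O(n^{-1/6}\|T_i\|^2)$. Average over $(H_i,\beta_i)$ and multiply over $i$ to obtain

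$$E\big[e^{\{\ell(F)-\ell(G)\}/2}\mid\mathcal F\big]\le\exp\big[-\{\tfrac14-o(1)\}\|T\|^2+\tfrac12\langle T,\bar W\rangle\big]\le e^{-\|T\|^2/8+L}.$$

When $\gamma_F(1)\ge n^{-2}$, the eigenvalues of $I+A_i$ lie in $[n^{-4},n^2]$. On that range $\ell$ and $\|T\|^2$ are $n^C$-Lipschitz in $A$. Lemma 3(a) with $R=n^2$, Markov's inequality and a union bound show that, with high probability,

$$\ell(F)-\ell(G)\le-\|T(F)\|^2/4+CL^3$$

for all these $F$. So $\ell(F)\ge\ell(G)-L^2$ implies $\|T(F)\|^2\le CL^3$.

Suppose that the first condition in (14) fails at some $u$. Then $|\log(\gamma_F/\gamma)|\ge\eta$ on $[ue^{-\eta},u]$. The ratio $\gamma_F(\delta_{i1})/\gamma(\delta_{i1})$ is a ratio of variances of one contrast, so it lies between the extreme eigenvalues of $I+A_i$. By Lemma 1(c), at least $L^{24}$ subjects have $\|T_i\|\ge\tanh(\eta/2)$. This gives $\|T\|^2\ge cL^4$, a contradiction. The first assertion now applies and yields $\|A\|_{\mathcal R}^2\le C\|T\|^2\le C_1L^3$. ∎

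Let $\Pi$ be the orthogonal projection onto the restriction of $V$ to $\mathcal R$.

**Lemma 5** *Fix a sufficiently small $s>0$. With high probability, $\|\Pi W\|_{\mathcal R}^2\le2\{1+O(\epsilon)\}D_n$ and, uniformly over $F\in\mathcal N$,*

$$2\{\ell_{\mathcal R}(F)-\ell_{\mathcal R}(G)\}=\langle A,\Pi W\rangle_{\mathcal R}-\tfrac12\|A\|_{\mathcal R}^2+o(1),\qquad \mathcal L_{\mathcal R}(F)=\tfrac12\|A\|^2_{\mathcal R}+o(1), \tag{16}$$

$$2\{\ell_{\mathcal E}(F)-\ell_{\mathcal E}(F_s)\}\le-s\,\mathcal L_{\mathcal E}(F)+o(D_n), \tag{17}$$

$$2\{\ell_{\mathcal E}(F)-\ell_{\mathcal E}(G)\}\le-\|T\|_{\mathcal E}^2+o(D_n). \tag{18}$$

*Proof:* We condition on $\mathcal F$ and first restrict all arrays to $\mathcal R$. The $W_i-\bar W_i$ are independent and centered, with bounded fourth moments. On symmetric matrices their covariance operators are $2I+o(1)$. Therefore $\|\Pi(W-\bar W)\|^2$ has mean at most $\{2+o(1)\}\dim V$ and variance at most $C\dim V$. Since $\|\bar W\|^2\le L$, the first claim follows.

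By Lemma 4 and (14), $\sum_i\operatorname{tr}\psi(B_i)=\frac12\|A\|^2+O(L^{-2})$, and the cap is inactive. By Lemmas 3(b) and 4,

$$\|B-\Pi A\|\le CL^{-5}\|A\|+n^{-\epsilon/2}\le CL^{-7/2}.$$

For a fixed array $\Xi$ and $x\ge1$, Bernstein's inequality gives

$$P\{|\langle\Xi,W-\bar W\rangle|>Cx\|\Xi\|\mid\mathcal F\}\le2e^{-x}.$$

Apply this to $\Xi=B-\Pi A$ on an $n^{-2}$-net of $\mathcal N$ with $\exp(CL^3)$ points. Since $\|W\|\le n$ with high probability,

$$\sup_{F\in\mathcal N}|\langle B-\Pi A,W\rangle|\le CL^{-1/2}.$$

Now (7) gives (16).

For the exceptional subjects, the joint law of the $\xi_i$ is within total variation distance $CR_0n^{-1/6}=o(1)$ of the standard normal law. We may therefore assume that they are standard normal. Direct integration gives

$$\log Ee^{\{\ell_i(F)-\ell_i(F_s)\}/2}=\tfrac14\operatorname{tr}\theta_s(B_i),$$

where

$$\theta_s(b)=\log(1-sb)-2\log\Big\{1-\frac{sb(1-b)}{2(1-sb)}\Big\},\qquad b<1 .$$

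We claim that $\theta_s(b)\le-s\min\{\psi(b),1/4\}$ for small $s$.

On $[-3,1)$ we have $\theta_s(b)=-sb^2\{1+O(s)\}$ uniformly. We also have $\min\{\psi(b),1/4\}\le5b^2/6$. To see this, note that $\psi(b)/b^2$ is increasing, and that both $\psi(b)/b^2$ and $1/(4b^2)$ are below $5/6$ at $b=0.55$.

For $b<-3$ and $s\le1/3$, we have $1-b\ge2(1-sb)$. Hence $\theta_s(b)\le-\log(1-sb)\le-s/4$, and the claim is proved.

For each fixed $F$ it follows that

$$E\exp\big[\tfrac12\{\ell_{\mathcal E}(F)-\ell_{\mathcal E}(F_s)\}+\tfrac s4\mathcal L_{\mathcal E}(F)\big]\le1 .$$

By (15), also

$$E\exp\big[\tfrac12\{\ell_{\mathcal E}(F)-\ell_{\mathcal E}(G)\}+\tfrac14\|T\|_{\mathcal E}^2\big]\le1 .$$

On $\mathcal N$ the eigenvalues of $I+A_i$ lie in $[c/R_0,CR_0]$. When $\max_i\|\xi_i\|^2\le L^2$, both exponents are thus $R_0^C$-Lipschitz in $(A_i)_{i\in\mathcal E}$. Lemma 3(a) with $R=R_0$ supplies a sufficiently fine net of log cardinality $O(L\log^2L)=o(D_n)$. A union bound gives (17) and (18). ∎

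**Proof of Theorem 1:** By Lemma 4, $\hat G\in\mathcal N$ with high probability. Put $x=\|A(\hat G)\|_{\mathcal R}$ and $w=\|\Pi W\|_{\mathcal R}$. The measure $\hat G_s=(1-s)\hat G+sG$ is a competitor in (5), and $A(\hat G_s)=(1-s)A(\hat G)$. By (16) and (17),

$$0\le2\{\ell(\hat G)-\ell(\hat G_s)\}\le s\big\{wx-(1-s/2)x^2-\mathcal L_{\mathcal E}(\hat G)\big\}+o(D_n).$$

Since $\mathcal L_{\mathcal R}(\hat G)=x^2/2+o(1)$,

$$\mathcal L_n(\hat G)\le wx-\frac{1-s}2x^2+o(D_n)\le\frac{w^2}{2(1-s)}+o(D_n)\le\frac{1+O(\epsilon)}{1-s}D_n .$$

Both $\epsilon$ and $s$ can be taken arbitrarily small. ∎

**Proof of Theorem 2:** We construct a linear submodel of dimension nearly $D_n$ and show that the posterior distribution on it is asymptotically normal. In this proof $\kappa=(1+\epsilon)\pi/2$.

*Step 1: signed mixtures.* Let $\varphi$ be entire and real on the real line, with Gaussian decay uniformly in $|\operatorname{Im}z|\le\kappa$. We show that there is a signed measure $\nu$ on $(0,\infty)$, of total mass zero, with

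$$\int\exp(-ae^{-x})\,\nu(da)=\varphi(x),\qquad |\nu|(0,\infty)\le C\int|\varphi(x+i\kappa)|\,dx . \tag{19}$$

Let $\chi$ have Fourier transform $i\omega/\{\Gamma(1+i\omega)\cosh\kappa\omega\}$. We have $|\Gamma(1+i\omega)|^2=\pi\omega/\sinh\pi\omega$ and $\kappa>\pi/2$. This transform and its derivative therefore decay exponentially, so $\chi$ is integrable.

Put $p=\chi*\operatorname{Re}\varphi(\cdot+i\kappa)$. Its Fourier transform is $i\omega\hat\varphi(\omega)/\Gamma(1+i\omega)$, so $\int p=0$. The derivative of $\exp(-e^{-x})$ has Fourier transform $\Gamma(1+i\omega)$. Hence the convolution of $p$ with $\exp(-e^{-x})$ has the same derivative as $\varphi$, and both vanish at $-\infty$. The image of $p(x)dx$ under $a=e^x$ satisfies (19).

*Step 2: the submodel.* Let $\Psi$ be a real quadratic polynomial with $\Psi'(x)=\{(1-\epsilon)L-x\}/(2\pi\kappa)$. Let $x_1,\dots,x_d$ be the points of $[1,(1-2\epsilon)L]$ at which $\Psi$ is an integer. Then $d=\{1-O(\epsilon)\}D_n$, and the points are at least $c/L$ apart. Define

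$$\varphi_k(z)=\frac{\sin\pi\{\Psi(z)-\Psi(x_k)\}}{\pi\{\Psi(z)-\Psi(x_k)\}}\,e^{-(z-x_k)^2}.$$

These functions satisfy $\varphi_k(x_j)=1\{j=k\}$. Since $|\sin z/z|\le e^{|\operatorname{Im}z|}$,

$$\int|\varphi_k(x+i\kappa)|\,dx\le Ce^{\pi\kappa\Psi'(x_k)}=C(n^{1-\epsilon}e^{-x_k})^{1/2}.$$

Let $\nu_k$ be the measure in (19) for the function $n^{\epsilon/4}(ne^{-x_k})^{-1/2}\varphi_k$. Its total variation is at most $Cn^{-\epsilon/4}$.

Let $G_0$ be $\sum_k|\nu_k|$, completed to a probability measure by an atom at infinity. For $v\in[-1,1]^d$, the measure $G_v=G_0+\sum_kv_k\nu_k$ is a probability measure with mass $1-o(1)$ at infinity. It satisfies Condition (iii), and $C_i(G_v)=I+o(1)$. Redefine

$$A_i=C_i(G_0)^{-1/2}C_i(G_v)C_i(G_0)^{-1/2}-I .$$

This is linear in $v$, and $\|A_i\|\le\|v\|$. Define the matrix $\mathcal I$ by $v^T\mathcal Iv=\frac12\sum_{i\le n+n_0}E\|A_i\|^2$.

The density of $\delta_{i1}$ is bounded below on $[0,1/2]$. Retain only the entry of $C_i(G_v)-C_i(G_0)$ at that lag, and only lags $e^{-x_j-t}$ with $0\le t\le L^{-4}$. This gives

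$$v^T\mathcal Iv\ge c\,n^{\epsilon/2}\int_0^{L^{-4}}\|\Theta(t)v\|^2dt,\qquad \Theta(t)_{jk}=e^{(x_k-x_j)/2}\varphi_k(x_j+t).$$

Here $\Theta(0)=I$, and the entries of $\Theta'(t)$ are $O(L)$. Thus $\|\Theta(t)-I\|\le CdL^{-3}\le1/2$, and $\mathcal I\succeq n^{\epsilon/3}I$.

*Step 3: the posterior.* Give $\vartheta=\mathcal I^{1/2}v$ the uniform prior on the ball of radius $d^3$. On this ball, $\|v\|$ and all $\|A_i\|$ are at most $\varrho=d^3n^{-\epsilon/6}=o(1)$. Write $A_i=\sum_k\vartheta_kQ_{ik}$. Then

$$\|Q_{ik}\|\le n^{-\epsilon/6},\qquad \tfrac12\sum_iE\langle Q_{ik},Q_{il}\rangle=1\{k=l\}.$$

Each sum $\frac12\sum_i\langle Q_{ik},Q_{il}\rangle$ has variance at most $n^{-\epsilon/3}$. The empirical Gram matrix is therefore $I+O_P(dn^{-\epsilon/6})$. The Gram matrix of the first $n$ subjects is likewise $I+o_P(1)$ in operator norm, because $n_0/n\to0$.

Put $\xi_i=C_i(G_0)^{-1/2}y_i$ and $W_i=\xi_i\xi_i^T-I$. The log likelihood ratio against $\vartheta=0$ is

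$$\tfrac12\langle A,W\rangle-\tfrac14\|A\|^2-\tfrac12\langle A^2,W\rangle+O\Big\{\sum_i\|A_i\|^3(1+\|\xi_i\|^2)\Big\}.$$

Let the true value $\vartheta_0$ lie in the ball. Given the times, $EW_i=A_i(\vartheta_0)$. With high probability, every coefficient $\sum_i\langle Q_{ik}Q_{il},W_i\rangle$ of the third term then has conditional mean and standard deviation $O(d^3n^{-\epsilon/6})$. Also $\max_i\|\xi_i\|^2=O_P(L)$ and $d=O(L^2)$. Uniformly on the ball, the log likelihood ratio is thus

$$\vartheta^TZ-\tfrac12\|\vartheta\|^2+o_P(1),\qquad Z_k=\tfrac12\sum_i\langle Q_{ik},W_i\rangle,$$

and $\|Z-\vartheta_0\|=O_P(\sqrt d)$.

Under the prior, $\|\vartheta_0\|\le d^3-d$ with probability tending to one. So $N(Z,I)$ gives the ball mass $1-o_P(1)$, and the posterior is within total variation distance $o_P(1)$ of $N(Z,I)$. Among balls of a given radius, the one centered at $Z$ has the largest mass under this normal law. For every estimator $\tilde\vartheta$, under the joint law of parameter and data,

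$$P\{\|\tilde\vartheta-\vartheta\|^2\le(1-\epsilon)d\}\le P\{\chi_d^2\le(1-\epsilon)d\}+o(1)\to0 . \tag{20}$$

Given arbitrary estimates $\tilde C_i$, put $\check A_i=C_i(G_0)^{-1/2}\tilde C_iC_i(G_0)^{-1/2}-I$. Let $\tilde A_i$ be its projection onto the ball of radius $\varrho$.

If $\|\check A_i\|\le\sqrt\varrho$, a Taylor expansion shows that the capped loss of subject $i$ is at least $\{1-o(1)\}\|\tilde A_i-A_i\|^2/2$. Otherwise that loss is at least $c\varrho$, which exceeds $2\varrho^2\ge\|\tilde A_i-A_i\|^2/2$.

Let $\tilde\vartheta$ be the least squares coefficient of $(\tilde A_i)_{i\le n}$ on the arrays $(Q_{ik})_{i\le n}$. Then $\mathcal L_n\ge\{1-o_P(1)\}\|\tilde\vartheta-\vartheta\|^2$, uniformly over estimators. Since $\epsilon$ is arbitrary, (20) proves the theorem. ∎

**Proof of Theorem 3:** Apply Lemma 5 with a constant much smaller than $\epsilon$, so that $w=\|\Pi W\|_{\mathcal R}$ satisfies $w^2/2\le(1+\epsilon/2)D_n$. Every $F\in\mathcal C_n$ has

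$$2\{\ell(F)-\ell(G)\}\ge-(1+\epsilon)D_n,$$

and so lies in $\mathcal N$ by Lemma 4. With $x=\|A(F)\|_{\mathcal R}$, (16) and (18) give

$$2\{\ell(F)-\ell(G)\}\le wx-x^2/2-\|T\|_{\mathcal E}^2+o(D_n).$$

The right side is at most $w^2/2+o(D_n)$. Taking $F=\hat G$ shows that $G\in\mathcal C_n$.

For general $F\in\mathcal C_n$, the bound $wx\le w^2+x^2/4$ gives $x^2/4+\|T\|_{\mathcal E}^2\le6D_n$. An eigenvalue $b$ of $B_i$ corresponds to the eigenvalue $b/(2-b)$ of $T_i$, and $\min\{\psi(b),1/4\}$ is at most an absolute constant times $b^2/(2-b)^2$. Together with (16), this bounds $\mathcal L_n(F)$. ∎

**Proof of Proposition 1:** A positive semidefinite matrix of order at most $J$ is bounded by $J$ times its diagonal. The diagonal of $\nabla C_i(F)\nabla^T$ is at most $2\Omega_i(F)$, which gives the upper bound.

Both sides of the lower bound are linear in $F$, so it suffices to treat a point mass at $a$. The case $a=0$ is immediate. For $0<a\le\infty$, put $p_j=1-e^{-a\delta_{ij}}$, $X_0=\zeta_1$ and $X_j=(\zeta_{j+1}-\zeta_j)/\sqrt{p_j}$. The standardized innovations of the AR(1) sequence are $X_0$ and

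$$\frac{\sqrt{p_j}\,X_j+p_j\zeta_j}{\sqrt{p_j(2-p_j)}},\qquad\text{where}\quad \zeta_j=X_0+\sum_{1\le k<j}\sqrt{p_k}\,X_k .$$

They form a vector $QX$, where $Q$ is an invertible triangular matrix with entries in $[0,1]$. Hence $\operatorname{Cov}(X)=(Q^TQ)^{-1}\succeq J^{-2}I$. ∎

**Proof of Proposition 2:** Take $V$ from Lemma 3(b), with a constant much smaller than $\epsilon$. Consider two bounded functions of $a$: the projection of $K(a)$ onto $V$, and $1\{1\le a\le nL^3\}/\gamma(1/a)$. By Carathéodory's theorem, some probability measure $F$ with at most $\dim V+2$ atoms gives both the same integrals as $G$.

Then $A(F)=\int K\,d(F-G)$ is orthogonal to $V$. By (13), the approximation by $V_0$, and (10) applied to $G$, we have $\|A(F)\|\to0$. Hence $\mathcal L_n(F)\to0$. ∎
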